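# Tight Lower Bounds for Exponentiated Gradient Training of Max-Margin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Collins et al. (2008) proved that batch and online exponentiated gradient (EG) algorithms reach accuracy $\varepsilon$ in the max-margin dual within $O(1/\varepsilon)$ passes over $n$ training examples. They asked whether the resulting $O(1/\varepsilon^2)$ primal bound can be improved to $O(1/\varepsilon)$, and suggested that the online algorithm is $n$ times faster than the batch algorithm. We show that neither holds in the worst case. For uniform initialization and every constant learning rate their theorems allow, we determine the worst-case number of passes up to absolute constants. One problem, with example-dependent losses, keeps the primal error of *every* iterate above $\varepsilon$ for $\Omega(1/\varepsilon^2)$ passes, with probability at least $3/4$. The online speed-up is $\Theta(\min\{n,\log|\mathcal Y|\})$, where $\mathcal Y$ is the label set. We then allow learning rates of any size, chosen adaptively before each example is drawn. If the rate never grows by more than a factor $\beta$, a one-dimensional binary SVM forces $\Omega(1/(\beta\varepsilon))$ passes in the dual. For binary labels and $\beta\le n$, a geometric warm-up matches this bound up to $O(1+\log\beta)$ additional passes. The lower bounds assume that $\varepsilon$ is small and that $n$ is at least polylogarithmic in $1/\varepsilon$.

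**Keywords:** exponentiated gradient, maximum-margin models, lower bounds, coordinate descent, learning-rate warm-up

## 1. Introduction

The dual of a max-margin learning problem is a quadratic program with one probability distribution for each training example. EG updates suit this program because they preserve the simplex constraints and factor over the parts of a structured label. Collins et al. (2008) analyzed a *batch* algorithm, which updates all $n$ distributions together, and an *online* algorithm, which updates one distribution chosen at random.

Their analysis leaves two questions. The first, posed in their Section 9, concerns the primal objective. The dual guarantee yields primal accuracy $\varepsilon$ only after $O(1/\varepsilon^2)$ updates. Can this be improved to $O(1/\varepsilon)$? Such a bound was later proved for stochastic dual coordinate ascent and for block-coordinate Frank-Wolfe.

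The second concerns the advantage of the online algorithm. It tolerates a learning rate $n$ times larger than the batch algorithm does, which suggests that it is $n$ times faster. However, its bound has an extra term proportional to the initial dual error, and this term can cancel the gain. For the two other methods just named, the corresponding term costs only logarithmically many passes. Is the same true of EG?

We answer both questions negatively. In the following summary, $\varepsilon$ is small, $n$ is at least polylogarithmic in $1/\varepsilon$, and the initialization is uniform.

- For every constant learning rate in the range analyzed by Collins et al., both algorithms can need $\Omega(1/\varepsilon^2)$ passes before *any* iterate has primal error below $\varepsilon$. Keeping the best iterate, or stopping on the duality gap, does not help.

- For these rates, their dual and primal bounds are tight in $n$, $|\mathcal Y|$, the feature norm, the learning rate and $\varepsilon$ simultaneously, when general losses are allowed. The worst-case speed-up of the online algorithm is $\Theta(\min\{n,\log|\mathcal Y|\})$.

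- On a binary SVM with one feature, every non-increasing sequence of learning rates needs $\Omega(1/\varepsilon)$ online passes in the dual. The rates may be arbitrarily large and may depend on the data and on past draws.

- For binary labels, allowing the rate to grow by a factor $\beta\le n$ gives a worst-case speed-up of order exactly $\beta$ in the dual, apart from $O(1+\log\beta)$ passes. A warm-up therefore recovers the factor $n$.

Sections 2 and 3 define the problems and the algorithms. Section 4 states and proves the results, with two probabilistic lemmas deferred to the appendices. Section 5 reviews related work, and Section 6 describes what remains open.

## 2. Primal and Dual Problems for Max-Margin Learning

There are $n$ examples and a label set $\mathcal Y$ with $|\mathcal Y|\ge2$. We write $\ell=\log|\mathcal Y|$. Label $y$ of example $i$ has a feature difference vector $g_{i,y}$ and a loss $b_{i,y}\ge0$, both of which vanish at the correct label. With $r_{i,y}(w)=b_{i,y}-w\cdot g_{i,y}$, the primal and dual objectives are

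$$p(w)=\frac1n\sum_i\max_y r_{i,y}(w)+\frac12\|w\|^2,\qquad q(u)=-\frac1n\sum_{i,y}u_{i,y}b_{i,y}+\frac12\|w(u)\|^2 .$$

Here each $u_i$ is a distribution over $\mathcal Y$, and $w(u)=\frac1n\sum_{i,y}u_{i,y}g_{i,y}$. These are the problems P-MM and D-MM of Collins et al., divided by $n$, with regularization constant $C=n$. Any other $C$ reduces to this case by multiplying the features by $\sqrt{n/C}$.

Let $\mathcal P(\kappa)$ be the class of problems, in any dimension, with $\|g_{i,y}\|^2\le\kappa$ and $b_{i,y}\le\kappa$. The largest squared feature norm is the quantity that Collins et al. write as $n|A|_\infty$.

A point $u^*$ minimizes $q$ exactly when each $u_i^*$ is supported on the maximizers of $r_{i,y}(w^*)$, where $w^*=w(u^*)$. In that case $\min p=p(w^*)=-q(u^*)$. Define the dual error $G(u)=q(u)-q(u^*)$ and the primal error $F(u)=p(w(u))-p(w^*)$. Expanding the squares, with $w=w(u)$, gives

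$$G(u)=\frac1n\sum_{i}\sum_y(u^*_{i,y}-u_{i,y})\,r_{i,y}(w^*)+\frac12\|w-w^*\|^2, \tag{1}$$

$$F(u)=\frac1n\sum_i\Big[\max_y r_{i,y}(w)-\sum_y u^*_{i,y}r_{i,y}(w)\Big]+\frac12\|w-w^*\|^2. \tag{2}$$

In both identities, every example contributes a non-negative amount.

On $\mathcal P(\kappa)$ we have $-\kappa\le q\le\kappa/2$, so $G\le3\kappa/2$. Each bracket in Eq. 2 is $2\sqrt\kappa$-Lipschitz in $w$ and vanishes at $w^*$. Therefore

$$F\le\sqrt{8\kappa G}+G\le5\sqrt{\kappa G}. \tag{3}$$

## 3. Exponentiated Gradient Algorithms

Unless stated otherwise, every $u_i^0$ is uniform. At step $t=0,1,\dots$, with $w^t=w(u^t)$, the EG update of example $i$ is

$$u^{t+1}_{i,y}\propto u^t_{i,y}\exp\big(\eta_t\,r_{i,y}(w^t)\big).$$

- **Batch**: every example is updated.
- **Online**: an index $k_t$ is drawn uniformly and independently of the past, and only example $k_t$ is updated.

A *pass* consists of $\bar n$ steps, where $\bar n=1$ for the batch algorithm and $\bar n=n$ for the online algorithm.

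The rate $\eta_t>0$ may depend on the problem and on $k_0,\dots,k_{t-1}$, but not on $k_t$. We call it *admissible* if $\eta_t\le\bar n/\kappa$. This is the range in Theorems 1 and 2 of Collins et al. The rates have *growth at most $\beta$* if $\eta_t\le\beta\eta_s$ whenever $s\le t$. Thus $\beta=1$ means non-increasing.

The algorithms are scale-invariant. Replacing $(g,b,\eta_t)$ by $(\sqrt a\,g,\ ab,\ \eta_t/a)$ leaves the iterates unchanged and multiplies $\kappa$, $F$ and $G$ by $a$.

Write $G_t=G(u^t)$, $F_t=F(u^t)$ and $d_t=\frac1n\sum_i\mathrm{KL}(u_i^*\|u_i^t)$. Let $\mathbf E_t$ denote expectation over $k_t$ given the past. We use one result of Collins et al., restated in our normalization.

**Lemma 1** (Collins et al., 2008, Appendix A and Eqs. 19–20) *On $\mathcal P(\kappa)$, if $\eta_t$ is admissible, then $G_{t+1}\le G_t$ and*

$$\mathbf E_t[d_{t+1}+\eta_tG_{t+1}]\le d_t+\eta_t(1-1/\bar n)\,G_t .$$

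For a constant admissible rate $\eta$, summing this inequality gives their bound. After $P$ passes,

$$\mathbf E[G]\le\frac{d_0/\eta+G_0}{P}\le\frac{\ell/\eta+3\kappa/2}{P}. \tag{4}$$

The first inequality holds for any interior initialization.

## 4. Convergence Results

Section 4.1 states the results, and the remaining subsections prove them. Throughout, $c$ denotes a sufficiently small positive absolute constant and $K$ a sufficiently large one.

### 4.1 Main Results

The first theorem places no upper limit on the learning rates.

**Theorem 1** *Let $\kappa\ge256$, $0<\varepsilon\le c$ and $n\ge K\log^3(\kappa/\varepsilon)$. There is a problem in $\mathcal P(\kappa)$, with two labels, one feature and the 0/1 loss, on which the online algorithm with any rates of growth at most $\beta$ satisfies*

$$\mathbf E[G_T]\ge\varepsilon\qquad\text{for all } T\le c\,\frac{n\kappa}{\beta\varepsilon}.$$

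*If instead every example starts with mass $\mu\in(0,\frac12]$ on its wrong label, there is such a problem on which $\mathbf E[G_T]\ge\varepsilon$ for all $T\le cn/(\beta\varepsilon)$.*

The second theorem shows that this dependence on $\beta$ is attained.

**Theorem 2** *For $\beta\ge1$, let $\eta_t=\frac{n}{\beta\kappa}\min\{\beta,(1+1/n)^t\}$ and $t_\beta=\lceil2n\log\beta\rceil$. These rates are admissible and have growth at most $\beta$. On every problem in $\mathcal P(\kappa)$, the online algorithm satisfies*

$$\mathbf E[G_T]\le\frac{\kappa\,\big(\ell+3n/(2\beta)\big)}{T-t_\beta}\qquad\text{for all }T>t_\beta .$$

The third theorem concerns the primal. A single problem serves for both algorithms and for all the rates that it covers.

**Theorem 3** *Let $|\mathcal Y|\ge2$, $0<\varepsilon\le c\kappa$ and $n\ge K\log^3(\kappa/\varepsilon)$. There is a problem in $\mathcal P(\kappa)$, with $\max\|g_{i,y}\|^2=\kappa$, that has the following property.*

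*Run either algorithm with rates $\eta_t\le\eta$, where $\eta$ is admissible. If $\eta>1/\kappa$, assume also that $\eta_t\ge\eta/2$ during the first pass. Then, with probability at least $3/4$, every iterate in the first*

$$c\Big(1+\frac{\ell}{\kappa\eta}\Big)\frac{\kappa^2}{\varepsilon^2}$$

*passes has primal error at least $\varepsilon$.*

**Corollary 1** *Let $0<\varepsilon\le c\kappa$ and $n\ge K\log^3(\kappa/\varepsilon)$. Run either algorithm with a constant admissible rate $\eta$. The worst case over $\mathcal P(\kappa)$ of the number of passes needed for expected error $\varepsilon$ is*

$$\Theta\Big(\Big(1+\frac\ell{\kappa\eta}\Big)\frac\kappa\varepsilon\Big)\ \text{ in the dual},\qquad\Theta\Big(\Big(1+\frac\ell{\kappa\eta}\Big)\frac{\kappa^2}{\varepsilon^2}\Big)\ \text{ in the primal}.$$

**Proof:** The upper bounds follow from Eqs. 3 and 4 and Jensen's inequality. For the primal lower bound, apply Theorem 3 with accuracy $2\varepsilon$. For the dual lower bound, apply it with accuracy $10\sqrt{\kappa\varepsilon}$ and use Eq. 3. □

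| | Dual error | Primal error |
|---|---|---|
| Batch, $\eta=1/\kappa$ | $\ell\,\kappa/\varepsilon$ | $\ell\,\kappa^2/\varepsilon^2$ |
| Online, $\eta=n/\kappa$ | $(1+\ell/n)\,\kappa/\varepsilon$ | $(1+\ell/n)\,\kappa^2/\varepsilon^2$ |

*Table 1: Worst-case numbers of passes at the largest admissible constant rate, up to absolute constants, under the assumptions of Corollary 1. The ratio of the rows is $\Theta(\min\{n,\ell\})$.*

We note three further consequences. First, for binary labels and $\beta\le n$, Theorems 1 and 2 place the optimal number of online passes between $\Omega(\kappa/(\beta\varepsilon))$ and $O(\kappa/(\beta\varepsilon)+1+\log\beta)$. For example, take $\kappa=256$ and $\varepsilon=1/n$. Every non-increasing rule needs $\Omega(n)$ passes, whereas the warm-up with $\beta=n$ needs $O(\log n)$.

Second, a better initialization gives only part of this gain. For binary 0/1 loss, taking $\mu=1/\sqrt\kappa$ gives $G_0\le3/2$ and $d_0\le\log\sqrt\kappa$. By Eq. 4, $O(1/\varepsilon)$ passes then suffice when $n\ge\kappa\log\kappa$. Theorem 1 shows that no $\mu\le\frac12$ does better with non-increasing rates, however large $n$ is.

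Third, a warm-up does not change the primal exponent. Any online rates with $\eta_t\le n/\kappa$ satisfy the hypotheses of Theorem 3 for the subclass $\mathcal P(\kappa/n)\subseteq\mathcal P(\kappa)$. Taking $n=\lceil K\log^3(\kappa/\varepsilon)\rceil$ gives a lower bound of $\Omega\big((\kappa/\varepsilon)^2/\log^6(\kappa/\varepsilon)\big)$ passes as $\varepsilon\to0$.

### 4.2 Two-Class Problems

In our constructions, the labels of example $i$ fall into two classes. The first class contains the correct label, and its labels have zero feature and zero loss. The labels of the second class share a feature $x_i$ and a loss $b_i$. For $|\mathcal Y|=2$, this is ordinary binary classification.

From now on $u_i\in(0,1)$ denotes the total mass of the second class, and $\theta_i=\log\frac{u_i}{1-u_i}$ is its logit. Then $w=\frac1n\sum_iu_ix_i$, and an update of example $i$ adds $\eta_tr_i$ to $\theta_i$, where $r_i=b_i-x_i\cdot w$.

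Let $\gamma_i=b_i-x_i\cdot w^*$. The optimality condition says that $u_i^*=1$ if $\gamma_i>0$ and $u^*_i=0$ if $\gamma_i<0$. Example $i$ contributes

$$\frac1n\gamma_i(u_i^*-u_i)\ \text{ to Eq. 1},\qquad\frac1n\big(\max\{r_i,0\}-u_i^*r_i\big)\ \text{ to Eq. 2}. \tag{5}$$

Both lower bounds exploit the fact that the first online pass visits the examples unevenly.

**Lemma 2** *For every $a>0$ and integer $h\ge1$ there is $\chi\in(0,1)$ such that the following holds for all large $n$. Fix a set of $m$ examples and make $\lfloor an\rfloor$ draws. Except with probability $4/(\chi m)$, at least $\chi m$ members of the set are never drawn, and at least $\chi m$ are drawn $h$ or more times.*

**Proof:** By the Poisson limit, each of the two events has probability at least $2\chi$ for a single example, for some $\chi>0$. Occupancy counts are negatively associated (Dubhashi and Ranjan, 1998), so each of the two totals has variance at most its mean. Apply Chebyshev's inequality. □

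### 4.3 The Dual Lower Bound

We use two groups of almost identical examples, one just inside the margin and one just outside it. The first pass puts many pairs of logits in the wrong order, and the small difference between the groups corrects this only slowly.

The difficulty is that later fluctuations of $w^t$ and $\eta_t$ might correct the order sooner. The next lemma excludes this even when the fluctuations are adversarial.

**Lemma 3** *Fix $m$ disjoint ordered pairs of examples, each with a counter that starts at zero. At each of $T\ge1$ steps, a number $\zeta_t\in[-1,1]$ is chosen as a function of the past, and then an example is drawn uniformly. If it is the first member of a pair, that pair's counter increases by $\zeta_t$. If it is the second member, the counter decreases by $\zeta_t$.*

*Let $0<\alpha\le L$ and $R=\lceil40L/\alpha\rceil$. If $m\ge3600\log^2(R)\log(40RT)$, then the expected fraction of counters that end in $[\alpha,L]$ is at most $3/4$.*

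**Proof:** See Appendix A. □

**Proof of Theorem 1:** *The problem.* Take $\chi$ from Lemma 2 with $a=1/400$ and $h=1$. Put $\delta=100\varepsilon/\chi$, which is at most $1/50$, and $m=\lfloor n/4\rfloor$. Let $\rho\in[4,\sqrt\kappa/2]$ be a scale to be chosen below.

All losses $b_i$ equal one. A group $\mathcal A$ of $m$ examples has $x_i=(1-\delta)\rho$, and a group $\mathcal B$ of $m$ examples has $x_i=(1+\delta)\rho$. The other examples have the feature $\bar x$ defined by

$$m(1-\delta)\rho+(n-2m)\bar x=n/\rho .$$

Since $n/5\le m\le n/4$ and $\rho\ge4$, we have $-\rho/2\le\bar x<0$.

Set $u_i^*=0$ on $\mathcal B$ and $u_i^*=1$ elsewhere. Then $w^*=1/\rho$. The slack $\gamma_i$ is $\delta$ on $\mathcal A$, is $-\delta$ on $\mathcal B$, and is positive elsewhere. Hence $u^*$ is optimal.

With initial mass $\mu$,

$$\frac{w^0-w^*}\rho=\frac{\mu m(1+\delta)}n-\frac{1-\mu}{\rho^2}.$$

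We choose $\rho$ so that $|w^0-w^*|\ge\rho/100$. For $\mu=\frac12$, the choice $\rho=\sqrt\kappa/2$ works. For general $\mu\le\frac12$, the right-hand sides at $\rho=4$ and $\rho=8$ differ by at least $3/128$, so one of these two values works. Both claims will follow once we show that

$$\mathbf E[G_T]\ge\varepsilon\quad\text{for }T\le nL/40,\qquad\text{where } L=\frac{\rho^2}{1600\beta\delta}.$$

*Inverted pairs.* For $i\in\mathcal A\cup\mathcal B$, let $v_i=\theta_i/x_i$. An update of example $i$ adds

$$\eta_t(w^*-w^t)+\eta_t(1/x_i-w^*)$$

to $v_i$, and $|1/x_i-w^*|\le2\delta/\rho\le\rho/400$.

Call $(i,j)\in\mathcal A\times\mathcal B$ *inverted* if $v_i\le v_j$. An inverted pair has $\theta_i\le0$ or $\theta_j\ge0$, so by Eq. 5 it contributes at least $\delta/(2n)$ to $G$.

All pairs are inverted initially, because the common initial logit is non-positive. Let $t_0=\lfloor n/400\rfloor$. If $T\le t_0$, at least $n/6$ disjoint pairs are still unvisited, so $G_T\ge\delta/12\ge\varepsilon$. Assume from now on that $T>t_0$.

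*The first $t_0$ steps.* A step changes $w$ by at most $2\rho/n$. So, for $t<t_0$, the difference $w^*-w^t$ keeps its sign and has magnitude at least $\rho/200$. Each visit in this period moves $v_i$ in that direction by at least $\underline\eta\rho/400$, where $\underline\eta=\min_{t<t_0}\eta_t$.

If the direction is downward, pair visited members of $\mathcal A$ with unvisited members of $\mathcal B$. Otherwise, pair unvisited members of $\mathcal A$ with visited members of $\mathcal B$. By Lemma 2, with probability at least $1/2$ we obtain $m'=\lceil\chi m\rceil$ disjoint pairs with $v_i-v_j\le-\underline\eta\rho/400$ at time $t_0$. Condition on such a history.

*The remaining steps.* For $t\ge t_0$ we have $\eta_t\le\beta\underline\eta$ and $|w^*-w^t|\le3\rho$. Hence

$$\zeta_t=\frac{\eta_t(w^*-w^t)}{3\rho\beta\underline\eta}\in[-1,1].$$

For a selected pair, let $Z$ be its counter in the sense of Lemma 3, and let $N$ be the number of visits to its members. Both are measured from $t_0$ to $T$. At time $T$,

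$$v_i-v_j\le\underline\eta\Big(-\frac\rho{400}+3\rho\beta Z+\frac{2\beta\delta}\rho N\Big).$$

Put $\alpha=1/(2400\beta)$. The right-hand side is non-positive if $Z\le\alpha$ and $N\le L$. Since $|Z|\le N$, the pair is inverted unless $N>L$ or $Z\in[\alpha,L]$.

By Markov's inequality, $\Pr(N>L)\le2T/(nL)\le1/20$. Moreover $L/\alpha=3\rho^2/(2\delta)=O(\kappa/\varepsilon)$ and $T=O(n\kappa/\varepsilon)$. The assumption $n\ge K\log^3(\kappa/\varepsilon)$ therefore gives the hypothesis of Lemma 3 for the $m'$ pairs.

The expected fraction of inverted pairs is thus at least $1-\frac34-\frac1{20}=\frac15$. Removing the conditioning,

$$\mathbf E[G_T]\ge\frac12\cdot\frac{m'}5\cdot\frac\delta{2n}\ge\frac{\chi\delta}{100}=\varepsilon.\qquad\square$$

### 4.4 Convergence with a Warm-Up

**Proof of Theorem 2:** Let $\Psi_t=\mathbf E[d_t+\eta_t(1-1/n)G_t]$, which is non-negative. Lemma 1 gives

$$\Psi_{t+1}+\big(\eta_t-(1-1/n)\eta_{t+1}\big)\,\mathbf E[G_{t+1}]\le\Psi_t .$$

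The coefficient in parentheses is non-negative, because $\eta_{t+1}\le(1+1/n)\eta_t$. For $t\ge t_\beta$ we have $\eta_t=n/\kappa$, so the coefficient equals $1/\kappa$. Summing over $t<T$ and using that $G_t$ is non-increasing gives

$$\frac{T-t_\beta}\kappa\,\mathbf E[G_T]\le\Psi_0\le\ell+\frac n{\beta\kappa}\cdot\frac{3\kappa}2.\qquad\square$$

### 4.5 The Primal Lower Bound

We now use slowly separating pairs as *timers*. A timer that runs for time $M$ holds one coordinate of $w$ below its optimal value by about $M^{-1/2}$. A further group of examples, the *sleepers*, reacts by accumulating logits of order $\sqrt M$.

When the timer finishes, that coordinate rises above its optimal value. The sleepers need a further time of order $M$ to undo their logits, and during this period the primal error is of order $M^{-1/2}$. Using one timer at each dyadic scale makes these periods cover the run, apart from a short initial segment that we treat separately.

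**Constants.** Let $\varphi(z)=6e^{-z/2000}$. Define $z_0$ by $\varphi(z_0)=1/4$, and put $K_0=z_0+328$ and $L_0=\lceil128(z_0+1)\rceil$. Take $\chi$ from Lemma 2 with $a=1/16$ and $h=L_0$, and put $f_0=\chi e^{-2z_0}/4$. Finally, choose $\Lambda\ge4K_0+6$ so large that

$$2e^{-\Lambda/4}+2\varphi(\Lambda/4)\le\nu/4,\qquad\text{where }\nu=\frac{f_0}{12\Lambda}. \tag{6}$$

All of these are absolute constants.

**The problem.** Let $N$ be a sufficiently large integer, let $J=3N$, and suppose that $n\ge KN^3$. For $j=1,\dots,J$, define

$$M_j=16^N2^{-j},\quad\sigma_j=\frac1{50\sqrt{M_j}},\quad\delta_j=\frac\Lambda{M_j},\quad m_j=\Big\lfloor\frac n{10j^2}\Big\rfloor,\quad\omega_j=\frac{m_j}n\ge\frac1{20j^2}.$$

Level $j$ consists of three groups $\mathcal A_j,\mathcal B_j,\mathcal S_j$, each of $m_j$ examples. The remaining examples, of which there are at least $n/2$, form a group $\mathcal R$.

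Let $e_0,\dots,e_J$ be orthonormal, and let $\ell_0=\log(|\mathcal Y|-1)$, so that $\ell-1\le\ell_0\le\ell$. The groups are as follows.

| Group | $x_i$ | $u_i^*$ | $\gamma_i$ | $\theta_i^0$ |
|---|---|---|---|---|
| $\mathcal R$ | $e_0$ | $1/4$ | $0$ | $\ell_0$ |
| $\mathcal A_j$ | $e_0+\sigma_je_j$ | $1$ | $\delta_j$ | $-\ell_0$ |
| $\mathcal B_j$ | $e_0-\sigma_je_j$ | $0$ | $-\delta_j$ | $\ell_0$ |
| $\mathcal S_j$ | $e_j$ | $1-\nu\sigma_j$ | $0$ | $\ell_0$ |

Uniform initialization gives the logit $\ell_0$ when the second class has $|\mathcal Y|-1$ labels, and $-\ell_0$ when it has one.

Put $w^*=w(u^*)$, and define the losses by $b_i=x_i\cdot w^*+\gamma_i$. This makes $u^*$ optimal. We have $w_0^*\in[1/8,1/2]$ and $w_j^*\in[0,1/8]$. Also $\sigma_j$ and $\delta_j$ tend to zero uniformly in $j$ as $N$ grows. Hence all $b_i$ lie in $[0,1]$, and $|r_i|\le3$ at all times.

The problem belongs to $\mathcal P(\kappa)$ with $\kappa=1+\sigma_J^2\in[1,2]$. We use this value of $\kappa$ until the final rescaling.

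Let $\xi=w-w^*$, and let $\bar u_{\mathcal I}$ be the mean of $u_i$ over a group $\mathcal I$. Define the non-negative quantities

$$f_j=(1-\bar u_{\mathcal A_j})+\bar u_{\mathcal B_j},\qquad h_j=1-\bar u_{\mathcal S_j}.$$

For $j\ge1$, the table gives

$$\xi_j=\omega_j\big(\nu\sigma_j-\sigma_jf_j-h_j\big). \tag{7}$$

**Decomposing the logits.** Let $H=1+\ell/\eta$, so that $H\ge1$ and $\eta H=\eta+\ell\ge\log2$. With $a_s=\eta_s/\eta\le1$, define a clock, an accumulated error and a noise term:

$$\tau_t=\frac1{\bar nH}\sum_{s<t}a_s,\qquad V^t=\frac1{\bar n}\sum_{s<t}a_s\xi^s,\qquad Z_i^t=\sum_{s<t}a_s\Big(\mathbf 1[k_s=i]-\frac1n\Big)r_i^s .$$

Also let $U_i^t=\frac1n\sum_{s<t}(a_sr_i^s)^2$. For the batch algorithm, set $Z_i^t=U_i^t=0$. Since $r_i=\gamma_i-x_i\cdot\xi$, both algorithms satisfy

$$\theta_i^t=\theta_i^0+\eta\big(\gamma_iH\tau_t-x_i\cdot V^t+Z_i^t\big). \tag{8}$$

Call example $i$ *$z$-quiet from time $t_1$* if, for all $t\ge t_1$,

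$$|Z_i^t-Z_i^{t_1}|<z+(U_i^t-U_i^{t_1})/1000 .$$

**Lemma 4** *Fix $t_1$, $z>0$, and a set of $m\ge1$ examples determined by the first $t_1$ draws. Except with conditional probability $\exp(-z\lceil\varphi(z)m\rceil/2000)$, fewer than $\varphi(z)m$ of them fail to be $z$-quiet from time $t_1$.*

**Proof:** See Appendix B. □

**The good event.** By both parts of Lemma 1 and $\eta_t\le\eta$, the process

$$\Phi_t=\frac{d_t}\eta+G_t+\frac1{\bar n}\sum_{s<t}a_sG_s$$

is a non-negative supermartingale. It starts at $\Phi_0\le\ell/\eta+3\le3H$.

At each level we *mark* $\lceil\chi m_j\rceil$ disjoint pairs in $\mathcal A_j\times\mathcal B_j$, as follows.

- If $\eta\le1$, put $t_0=0$ and mark any such pairs.
- If $\eta>1$, the algorithm is online and $\eta_t\ge\eta/2$ during the first pass. Put $t_0=\lfloor n/16\rfloor$. Mark pairs whose $\mathcal A_j$ member is drawn at least $L_0$ times before $t_0$, and whose $\mathcal B_j$ member is not drawn before $t_0$.

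Put $\Gamma_j=\nu\omega_j\sigma_jM_j$. Then $\Gamma_j=\Omega(2^{N/2}/N^2)$, uniformly in $j$. Let $\mathcal E$ be the event that all of the following hold, for every $j$.

1. $\Phi_t\le30H$ for all $t$.
2. More than $3/4$ of $\mathcal R$ is $z_0$-quiet from time $0$.
3. The marked pairs of level $j$ exist, and in at least half of them both members are $z_0$-quiet from time $t_0$.
4. At most a fraction $\varphi(\Lambda/4)$ of $\mathcal A_j\cup\mathcal B_j$ fails to be $(\Lambda/4)$-quiet from time $0$.
5. At most a fraction $\varphi(\Gamma_j/4)$ of $\mathcal S_j$ fails to be $(\Gamma_j/4)$-quiet from time $0$.

By the maximal inequality for non-negative supermartingales, item 1 fails with probability at most $1/10$. By Lemmas 2 and 4, the other items fail with total probability at most

$$O(J^3/n)+O(J)\,e^{-\Omega(n/J^2)}+\sum_je^{-\Gamma_j/8000}.$$

Hence $\Pr(\mathcal E)\ge3/4$ when $K$ and $N$ are large. The rest of the argument is deterministic and assumes $\mathcal E$.

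Item 1 and Eq. 1 give $d_t\le30\eta H$ and $\frac1{\bar n}\sum_sa_s\|\xi^s\|^2\le60H$. By the Cauchy-Schwarz inequality, for $j\ge1$, $t'\le t$ and $\tau_t\le2M_j$,

$$\sigma_j|V_j^t-V_j^{t'}|\le\sigma_j\sqrt{60H\cdot2M_jH}\le H/4. \tag{9}$$

Since $r_i^2\le2\gamma_i^2+4\|\xi\|^2$, we also have $U_i^t\le2\gamma_i^2H\tau_t+240H$. For large $N$ this is at most $250H$, provided that either $i\in\mathcal R$, or $i$ is at level $j$ and $\tau_t\le2M_j$. In these cases, an example that is $z$-quiet from $t_1\le t$ satisfies

$$|Z_i^t-Z_i^{t_1}|\le z+H/4. \tag{10}$$

The next three lemmas show that a timer does not finish early, that it does finish on time, and that the sleepers respond late.

**Lemma 5** *If $\tau_t\le M_j/(4\Lambda)$, then $f_j^t\ge f_0$.*

**Proof:** Up to time $t_0$, the marked members of $\mathcal B_j$ keep their initial mass, which is at least $1/2$. Thus $f_j^t\ge\chi/2\ge f_0$ for $t\le t_0$.

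For $t\ge t_0$, take a marked pair $(i,i')$ whose members are both quiet, and consider $\theta_{i'}-\theta_i$. The term $V_0$ cancels in Eq. 8. By Eqs. 9 and 10, the decrease of this difference between $t_0$ and $t$ is at most

$$\eta\Big(2\delta_jH\tau_t+\frac H2+2z_0+\frac H2\Big)\le\eta\Big(\frac{3H}2+2z_0\Big)\le2\ell+\eta(2z_0+2).$$

If $\eta\le1$, the difference starts at $2\ell_0\ge2\ell-2$. So it stays at least $-2z_0-4\ge-4z_0$.

Suppose that $\eta>1$. The initial masses of an $\mathcal A_j$ example and a $\mathcal B_j$ example sum to one, as do their optimal masses. So only $\mathcal R$ contributes to $\xi_0^0$, and $\xi_0^0\ge1/8$. A step changes $\xi_0$ by at most $1/n$, so $\xi_0\ge1/16$ until $t_0$.

During this period $r_i=\delta_j-\xi_0-\sigma_j\xi_j\le-1/32$. The visits to $i$ therefore lower $\theta_i$ by at least $\eta L_0/64\ge\eta(2z_0+2)$. The difference at time $t$ is then at least $2\ell_0-2\ell\ge-4z_0$.

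In both cases, $\theta_{i'}\ge-2z_0$ or $\theta_i\le2z_0$. Hence $(1-u_i)+u_{i'}\ge e^{-2z_0}/2$. There are at least $\chi m_j/2$ such pairs, which gives $f_j^t\ge f_0$. □

**Lemma 6** *If $M_j\le\tau_t\le2M_j$, then $f_j^t\le\nu/4$.*

**Proof:** We first bound $V_0^t$. For $i\in\mathcal R$ we have $u_i^*=1/4$, so the KL divergence of example $i$ is at least

$$\frac14\log\frac1{u_i}+\frac34\log\frac1{1-u_i}-\log2\ge\frac{|\theta_i|}4-\log2 .$$

The mean of $|\theta_i^t|$ over $\mathcal R$ is therefore at most $4(2d_t+\log2)\le244\eta H$. By item 2, some $z_0$-quiet $i\in\mathcal R$ has $|\theta_i^t|\le326\eta H$. For this example, Eqs. 8 and 10 give

$$|V_0^t|\le326H+H+z_0+H/4\le K_0H .$$

Now let $i\in\mathcal A_j$ be $(\Lambda/4)$-quiet. Since $\delta_j\tau_t\ge\Lambda$, Eqs. 8–10 give

$$\frac{\theta_i^t}\eta\ge-H+\Lambda H-K_0H-\frac H4-\Big(\frac\Lambda4+\frac H4\Big)\ge\frac{\Lambda H}2 .$$

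Thus $\theta_i^t\ge\Lambda/4$. In the same way, $\theta_i^t\le-\Lambda/4$ for every $(\Lambda/4)$-quiet $i\in\mathcal B_j$. Item 4 gives $f_j^t\le2e^{-\Lambda/4}+2\varphi(\Lambda/4)$, and Eq. 6 completes the proof. □

**Lemma 7** *If $M_j\le\tau_t\le2M_j$, then $h_j^t\le\nu\sigma_j/4$.*

**Proof:** By Eq. 7, $\xi_j\le\omega_j\sigma_j(\nu-f_j)$ at all times. The steps covered by Lemma 5 precede $t$, and together they advance the clock by at least $M_j/(4\Lambda)$. Consequently

$$V_j^t\le H\omega_j\sigma_j\Big(2\nu M_j-\frac{f_0M_j}{4\Lambda}\Big)=-H\Gamma_j .$$

For a $(\Gamma_j/4)$-quiet example in $\mathcal S_j$, Eqs. 8 and 10 and $\Gamma_j\ge1$ give

$$\theta_i^t\ge\eta\Big(H\Gamma_j-\frac{\Gamma_j}4-\frac H4\Big)\ge\frac{\eta H\Gamma_j}2\ge\frac{\Gamma_j}4 .$$

By item 5, $h_j^t\le e^{-\Gamma_j/4}+\varphi(\Gamma_j/4)$. Since $\Gamma_j=\Omega(2^{N/2}/N^2)$ and $\sigma_j\ge4^{-N}/50$, this is at most $\nu\sigma_j/4$ for large $N$. □

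**Proof of Theorem 3:** Suppose first that $\tau_t\in[M_j,2M_j]$ for some $j$. Eq. 7 and Lemmas 6 and 7 give $\xi_j^t\ge\nu\omega_j\sigma_j/2$. Every $i\in\mathcal S_j$ has $r_i=-\xi_j^t<0$ and $u_i^*\ge1/2$. By Eq. 5,

$$F_t\ge\frac{\omega_j\xi_j^t}2\ge\frac{\nu\omega_j^2\sigma_j}4\ge\frac\nu{80000}\cdot\frac{2^{j/2}}{j^4}\cdot4^{-N}\ge c_14^{-N},$$

where $c_1>0$ is an absolute constant. These intervals cover the range $2^N\le\tau_t\le16^N$.

Suppose next that $\tau_t\le2^N$. Choose $j$ with $4\Lambda2^N\le M_j<8\Lambda2^N$. Lemma 5 and Eq. 7 give $\xi_j^t\le-\omega_j\sigma_jf_0/2$. By Eq. 2,

$$F_t\ge\tfrac12(\xi_j^t)^2=\Omega(N^{-4}2^{-N}),$$

which exceeds $c_14^{-N}$ for large $N$.

The clock advances by at most $1/H$ per pass. So, on $\mathcal E$, every iterate in the first $16^NH$ passes has $F_t\ge c_14^{-N}$. Since $\kappa\ge1$ here, we also have $H\ge1+\ell/(\kappa\eta)$.

Finally, rescale the problem to the value of $\kappa$ in the theorem. This preserves the product $\kappa\eta$ and multiplies the errors by at least $\kappa/2$. Take $N$ to be the largest integer with $c_14^{-N}\ge2\varepsilon/\kappa$. Then $N=\Theta(\log(\kappa/\varepsilon))$, so the requirements on $N$ and $n$ hold, and $16^N=\Omega(\kappa^2/\varepsilon^2)$. □

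## 5. Related Work

The closest work is that of Collins et al. (2008), whose Lemma 1 above underlies both Theorem 2 and the control of the trajectory in Theorem 3.

The cost of the initial-error term in their *upper* bound has been noticed before. Lacoste-Julien et al. (2013) record that bound as $O((n+\ell)\kappa/\varepsilon)$ updates in our notation, and Shalev-Shwartz and Zhang (2013) record it as $O(n/\varepsilon)$. We are not aware of an earlier proof that the algorithm itself needs this many updates.

These two papers analyze block-coordinate Frank-Wolfe and stochastic dual coordinate ascent, respectively. For losses bounded by one, both methods have an iterate with expected duality gap $\varepsilon$ within $\tilde O(n+\kappa/\varepsilon)$ updates. Corollary 1 separates constant-rate EG from them, in both $n$ and $\varepsilon$. Zhang et al. (2010) obtain an $O(1/\sqrt\varepsilon)$ batch rate with a different, accelerated method.

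The conversion in Eq. 3 is of the type given by Hush et al. (2006). Cotter et al. (2012, Lemma E.1) exhibit an SVM dual point with small dual error and large primal error. Theorem 3 shows that the conversion is tight for the best point along an entire EG trajectory.

The idea that accumulated scores delay the response of multiplicative updates is central to Cai et al. (2024), who prove last-iterate lower bounds for optimistic methods in zero-sum games. Our sleepers use this effect. Here the dual decreases monotonically and the bound must hold at every iterate, which is why the timers are needed. Lemma 3 is similar in spirit to the adversarial robustness of sampling studied by Ben-Eliezer and Yogev (2020), although the process and the proof differ.

Aguirre and Ostrovskii (2026) rule out acceleration over the class of all functions that are smooth relative to entropy. That class is larger than the class of max-margin duals, for which acceleration is possible.

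Liu et al. (2025) and Alimisis et al. (2025) explain the benefit of warm-up through curvature that decreases with the objective value. The mechanism here is different. The largest admissible rate decreases the objective from the first step onward, and the harm comes from sampling noise that the logits retain.

## 6. Conclusion

For admissible constant rates and uniform initialization, the max-margin bounds of Collins et al. cannot be improved in the worst case, once $\varepsilon$ is small and $n$ is at least polylogarithmic in $\kappa/\varepsilon$. In particular, the primal rate is $\Theta(1/\varepsilon^2)$. The factor $n$ that they anticipated for the online algorithm is available in the dual, and on binary problems with uniform initialization it requires the learning rate to grow by a factor of order $n$.

These are worst-case results, and the constants in Theorem 3 are far too small to predict behavior on real data. The rates must be chosen before the example is drawn, so the per-example line search used in the experiments of Collins et al. is not covered. Theorem 3 concerns individual iterates, not their averages, and it uses example-dependent losses. Whether it holds with the 0/1 loss remains open.

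## Appendix A. Proof of Lemma 3

Let $Z_k^t$ be the counter of pair $k$. Fix a frequency $\omega$, and put

$$S_t=\sum_k\sin(\omega Z_k^t),\qquad\Delta_t=S_{t+1}-S_t,\qquad h_t=1-\cos(\omega\zeta_t).$$

Each counter moves by $\zeta_t$ or by $-\zeta_t$, each with probability $1/n$, and at most one counter moves per step. Therefore

$$\mathbf E_t\Delta_t=-\frac{2h_t}nS_t,\qquad|\Delta_t|\le\sqrt{2h_t}\le2,\qquad\mathbf E_t\Delta_t^2\le\frac{4mh_t}n .$$

Let $\lambda=1/(60\log R)$, which is at most $1/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbf E_te^{\lambda\Delta_t}\le1+\frac{2\lambda h_t}n(2\lambda m-S_t).$$

If $S_t\ge2\lambda m$, this gives $\mathbf E_te^{\lambda S_{t+1}}\le e^{\lambda S_t}$. Otherwise $e^{\lambda S_{t+1}}\le e^{2\lambda^2m+1}$. It follows that

$$\mathbf Ee^{\lambda S_T}\le1+Te^{2\lambda^2m+1}\le4Te^{2\lambda^2m}.$$

By Markov's inequality and the assumption on $m$,

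$$\Pr(S_T\ge3\lambda m)\le4Te^{-\lambda^2m}\le\frac1{10R}. \tag{11}$$

Next, consider the Fejér mean of the square wave $\operatorname{sign}(\sin x)$:

$$\psi(x)=\sum_{1\le r<R,\ r\text{ odd}}\Big(1-\frac rR\Big)\frac4{\pi r}\sin(rx).$$

Its coefficients are non-negative and sum to at most $2\log R$.

The normalized Fejér kernel is a probability density on $[-\pi,\pi]$, bounded at $s$ by $\pi/(2Rs^2)$. Hence $|\psi|\le1$. The kernel has mass at most $\pi/(Ra)$ outside $[-a,a]$, so $\psi\ge1-2\pi/(Ra)$ on $[a,\pi/2]$. Taking $a=\pi\alpha/(2L)$ shows that

$$\psi\Big(\frac{\pi z}{2L}\Big)\ge\frac9{10}\qquad\text{for }z\in[\alpha,L].$$

Apply Eq. 11 to the frequencies $\omega=\pi r/(2L)$ with $r<R$. With probability at least $9/10$,

$$\sum_k\psi\Big(\frac{\pi Z_k^T}{2L}\Big)\le3\lambda m\cdot2\log R=\frac m{10}.$$

On this event, the fraction $f$ of counters in $[\alpha,L]$ satisfies $\frac9{10}f-(1-f)\le\frac1{10}$, so $f\le11/19$. Therefore $\mathbf E[f]\le11/19+1/10<3/4$. □

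## Appendix B. Proof of Lemma 4

The batch case is trivial. For the online case, we apply an exponential supermartingale in the style of Freedman (1975) to several examples at once.

Put $\lambda=1/1000$ and $h=\lceil\varphi(z)m\rceil$. We may assume that $h\le m$. Fix a subset $I$ of $h$ of the examples, and signs $\epsilon_i\in\{-1,1\}$ for $i\in I$. For $t\ge t_1$, let

$$Y_i^t=\lambda\epsilon_i(Z_i^t-Z_i^{t_1})-\lambda^2(U_i^t-U_i^{t_1}),$$

where each $Y_i$ is stopped when it first reaches or exceeds $\lambda z$. Put $X_t=\exp\sum_{i\in I}Y_i^t$.

At step $t$, let $c_i=\lambda\epsilon_ia_tr_i^t$ if $i\in I$ has not yet been stopped, and let $c_i=0$ for every other example. Then $|c_i|\le1$, and

$$\frac{X_{t+1}}{X_t}=\exp\Big(c_{k_t}-\frac1n\sum_i(c_i+c_i^2)\Big),\qquad\mathbf E_te^{c_{k_t}}\le1+\frac1n\sum_i(c_i+c_i^2).$$

So $X_t$ is a non-negative supermartingale with $X_{t_1}=1$. If every $i\in I$ is eventually stopped, then $X_t$ reaches $e^{\lambda zh}$. By the maximal inequality, this has probability at most $e^{-\lambda zh}$.

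If at least $h$ examples fail to be $z$-quiet, this event occurs for some subset and some signs. A union bound limits its probability to

$$\binom mh2^he^{-\lambda zh}\le\Big(\frac{2e}{\varphi(z)}e^{-\lambda z}\Big)^h\le e^{-\lambda zh/2}.\qquad\square$$
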